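\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{prob}{Problem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
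\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\ran}{ran}

\begin{document}
\title{\Large\bf Linear-quadratic Mean-Field Stackelberg Games in Which Every Player May Exit: Existence and Feedback Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{5.5in}
\noindent{\bf Abstract.} We study an open-loop linear-quadratic mean-field Stackelberg game with one leader and $N$ heterogeneous followers, each of whom may leave at a random time. The state is scalar, the controls act on the drift, and the coefficients are bounded and random. The mean-field term is an expectation up to a stopping time, and afterwards a conditional expectation given a filtration that records the exits and the coefficients. The followers may have no Nash equilibrium against a given strategy of the leader. We prove that an optimistic Stackelberg solution nevertheless exists on every horizon, with a unique strategy for the leader, provided that her control is effective near time zero. Outside a discrete set of mean-field strengths the proviso is unnecessary and the whole solution is unique. Every solution has an affine feedback representation, given by two globally solvable Riccati equations and a deterministic Fredholm equation. In this setting we answer the two questions left open by Gou, Huang and Wang, and we dispense with their assumption that the followers are equally efficient.
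\end{minipage}
\end{center}

\section{Introduction}

In a Stackelberg game the leader (she) commits to a strategy, knowing how the followers will respond. The open-loop theory of stochastic linear-quadratic (LQ) games of this kind was developed by Yong \cite{Y02}; see also \cite{BCS}. A single follower with a uniformly convex cost always has exactly one response. Several followers must instead reach a Nash equilibrium, which can fail to exist even in deterministic LQ games \cite{Eis}. Positive results use additional structure, such as a scalar state in the deterministic case \cite{Eng} or monotonicity in the mean-field case \cite{CDH}.

Random coefficients cause a second difficulty in mean-field problems, since the mean of the state no longer obeys a closed equation. Mei, Wei and Yong \cite{MWY} treated conditional means given a filtration that carries the coefficients. Xiong and Xu \cite{XX} treated the ordinary mean by Lagrange multipliers, and Wei and Yong \cite{WY} recently developed an operator Riccati theory. These papers have one controller. Yang, Xiong and Wang \cite{YXW} extended the multiplier method to a Stackelberg game with one follower, and characterized the leader's control by a coupled forward-backward system. Huang, Li, Xu and Zheng \cite{HLXZ} obtained feedback strategies for a regime-switching model whose two followers play a zero-sum game.

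Random exit times produce both difficulties at once.

\begin{example}
A regulator and $N$ firms control a pollution stock, and each is charged for the stock and for its forecast. The regulator's mandate may be withdrawn, and any firm may go bankrupt. The coefficients jump at these events, so they are random. The firms have different abatement costs, and even identical firms cease to be identical once one of them has closed.
\end{example}

Our starting point is the paper of Gou, Huang and Wang \cite{GHW}. They considered a scalar state, two followers, and a leader who exits at a time with a bounded intensity. Their condition (C) requires the followers to be equally efficient: $b_1^2/q_1=b_2^2/q_2$, where $b_i$ is the coefficient and $q_i$ the cost weight of the $i$th control. Their main result \cite[Theorem 3.5]{GHW} expresses the strategies through forward-backward systems, and the solvability of the leader's system is not proved there. They close by asking for a feedback representation and for a treatment of followers who exit.

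We address both questions under Assumption \ref{ass} below. The state is scalar and the diffusion is uncontrolled, as in \cite{GHW}. The horizon and the number of followers are arbitrary, and the exit times need not have intensities. Our results are the following.
\begin{enumerate}[(i)]
\item If the leader's control is effective near time zero, a Stackelberg solution exists and the leader's strategy is unique. No relation among the followers' data is needed. When the followers have several equilibria, we use the optimistic convention that the leader selects one.
\item The followers' equilibrium condition is a Fredholm equation of index zero. It is uniquely solvable for all mean-field strengths outside a discrete set, and also under an extension of (C). In these cases there is exactly one Stackelberg solution, with no selection convention and no effectiveness condition.
\item Every Stackelberg solution has an affine feedback representation in an augmented state. The Riccati equations for the gains are always globally solvable.
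\item Two examples show that existence can fail without the effectiveness condition, and that it can fail if the conditional mean ignores the followers' exits.
\end{enumerate}
The proof of (i) rests on the following observation. Only finitely many linear conditions obstruct the existence of a Nash equilibrium, and a leader who can act near time zero can meet all of them.

Several of our tools are borrowed. The Hilbert space form of an open-loop Nash game goes back to \cite{LR,Eis}, and factorization into Volterra operators to \cite{GK}. We split the state into a conditional mean and a remainder as in \cite{Y13,MWY}, augment the leader's state as in \cite{Y02}, and attach a multiplier to the mean as in \cite{XX,YXW}. Weighted means appear in \cite{WY}. The comparison principle for symmetric Riccati equations is classical \cite{AFIJ}.

Section 2 states the problem. Section 3 contains the theorems, their proofs and the examples, and Section 4 lists what remains open.

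\section{Problem Formulation}

Fix $T>0$ and $N\ge1$. Let $\bH=(\cH_t)\subset\bG=(\cG_t)$ be filtrations on $[0,T]$ satisfying the usual conditions under a probability $\bP$, and let $B$ be a one-dimensional $\bG$-Brownian motion. Denote by $\cV$ the Hilbert space of real $\bG$-progressive processes with $\E\int_0^T|u|^2dt<\infty$, and write
$$
\wh u(t)=\E[u(t)\,|\,\cH_t],\qquad \wt u=u-\wh u .
$$
Player $0$ is the leader. Throughout, $i$ ranges over $1,\dots,N$ and $j$ over $0,\dots,N$. Player $j$ exits at time $\tau_j$. The mean-field term changes form at a time $\rho$, and we put $\chi_1=\I_{t\le\rho}$ and $\chi_2=\I_{t>\rho}$. The state satisfies
\begin{equation}\label{state}
\begin{cases}
dX=\Big[aX+\ol a\,\ol X+\sum_{j}b_jv_j\Big]dt+\big[cX+\ol c\,\ol X\big]dB,\qquad X(0)=x\in\R,\\[1mm]
\ol X=\chi_1m+\chi_2\wh X,
\end{cases}
\end{equation}
where, for a given weight process $w$,
\begin{equation}\label{mean}
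m(t)=(\cW X)(t):=\E[w(t)X(t)].
\end{equation}
The ordinary mean corresponds to $w=1$.

\begin{defn}
Player $j$ chooses $v_j$ in $\cV_j=\{u\in\cV: u=0\text{ on }(\tau_j,T]\}$ and minimizes
\begin{equation}\label{cost}
J_j(v_0,\dots,v_N)=\E\Big[\int_0^{\tau_j}\big(p_jX^2+\ol p_j\ol X^2+q_jv_j^2\big)dt+\big(d_jX(\tau_j)+\ol d_j\,m(\tau_j)\big)^2\Big].
\end{equation}
\end{defn}

\begin{prob}\label{prob}
For $v_0\in\cV_0$, let $\mathrm{NE}(v_0)$ be the set of $(v_1,\dots,v_N)$ such that each $v_i$ minimizes $J_i$ over $\cV_i$ when the other controls are fixed. Find a \emph{Stackelberg solution}, that is, a minimizer of $J_0$ over all $(v_0,\dots,v_N)$ with $v_0\in\cV_0$ and $(v_1,\dots,v_N)\in\mathrm{NE}(v_0)$.
\end{prob}

We call the game \emph{regular} if $\mathrm{NE}(v_0)$ is a singleton for all $x$ and $v_0$. For a regular game, Problem \ref{prob} is the usual Stackelberg problem. Otherwise it is the optimistic version of that problem.

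The following assumption is in force unless we say otherwise.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item[(A1)] $\rho$ and $\tau_j$ are $\bH$-stopping times with $0\le\rho\le T$ and $0<\tau_j\le T$. The stopped process $B^\rho$ is $\bH$-adapted. Every square integrable $\bH$-martingale $M$ is a $\bG$-martingale with $[M,B-B^\rho]=0$.
\item[(A2)] The processes $a,\ol a,c,\ol c,w,b_j,p_j,\ol p_j,q_j$ are bounded and $\bH$-progressive, and $b_j,p_j,\ol p_j$ vanish on $(\tau_j,T]$. The variables $d_j,\ol d_j$ are bounded and $\cH_{\tau_j}$-measurable. Moreover $p_j,\ol p_j\ge0$, and $q_j$ is bounded below by a positive constant.
\end{enumerate}
\end{assumption}

Put $l_j=b_j^2/q_j$. The next two conditions are used only where they are mentioned.
\begin{enumerate}
\item[(H1)] For every $\varepsilon\in(0,T]$, $\int_0^\varepsilon b_0^2\,dt>0$ a.s.
\item[(H2)] There are constants $\lambda_i\ge0$ and a bounded progressive process $\ell\ge0$ such that, for every $i$, $l_i=\lambda_i\ell\,\I_{t\le\tau_i}$ and $w=0$ on $(\tau_i,T]$.
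\end{enumerate}

\begin{remark}\label{models}
Assumption \ref{ass} covers the following models.

(a) \emph{The model of} \cite{GHW}, with a deterministic initial state. Let $\bG$ be the Brownian filtration progressively enlarged by the leader's exit time. The immersion hypothesis of \cite{GHW} makes $B$ a $\bG$-Brownian motion. Take $\rho=\tau_0$, $\cH_t=\cG_{t\wedge\tau_0}$, $w=1$, $N=2$ and $\tau_1=\tau_2=T$. Then $\ol X(t)$ is $\E[X(t)]$ before $\tau_0$ and $\E[X(t)|\cG_{\tau_0}]$ afterwards. The $\bH$-martingales are the $\bG$-martingales stopped at $\tau_0$, which gives (A1). In \cite{GHW} the leader's state equals $X$ before $\tau_0$ and then jumps by a linear combination of the pre-jump state and mean, so her terminal cost has the form in \eqref{cost}. The payoffs there are $-J_j/2$. Condition (C) is (H2) with $\lambda_1=\lambda_2=1$.

(b) \emph{The same model with exiting followers.} Enlarge both filtrations in (a) by an independent filtration in which $\tau_1,\dots,\tau_N$ are stopping times. The conditional mean after $\tau_0$ then also conditions on the exits seen so far. To check (A1), let $M$ be a bounded martingale of the old $\bH$ and $M'$ one of the independent filtration. Both $MM'$ and $MM'(B-B^{\tau_0})$ are martingales in the new $\bG$, and the variables $M_TM'_T$ are total in the new $L^2(\cH_T)$.

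(c) \emph{The ordinary mean on the whole horizon.} Take $\rho=T$, $\bH=\bG$ and $w=1$. The exit times are then arbitrary positive stopping times, which may coincide and may depend on $B$ and on each other. The coefficients may depend on all the information in $\bG$.
\end{remark}

\section{Main results}

We first separate the state equation from the constraint \eqref{mean}. Let
$$
\nu(dt)=dt+\sum_j\bP(\tau_j\in dt),\qquad \cM=L^2([0,T],\nu),
$$
and note that $\nu(\{0\})=0$. For $f\in\cV$ and an arbitrary $m\in\cM$, let $X[x,f,m]$ solve \eqref{state} with $f$ in place of $\sum_jb_jv_j$. Conditional expectation is a contraction in $L^2$, so Picard iteration gives a unique continuous solution, and
\begin{equation}\label{est}
\E\sup_{s\le t}|X(s)|^2\le\kappa\Big(x^2+\E\int_0^tf^2ds+\int_0^tm^2ds\Big).
\end{equation}
Here and below $\kappa$ is a constant depending only on the data. We call $(X,m)$ \emph{consistent} if $m=\cW X$. Set
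$$
Sf=X[0,f,0],\qquad Vm=\cW X[0,0,m].
$$
All this notation is applied to vectors componentwise.

\begin{lemma}\label{basic}\leavevmode
\begin{enumerate}[(i)]
\item The series $\sum_{k\ge0}\theta^kV^k$ converges in operator norm for every $\theta$. Hence each $(x,f)$ determines exactly one consistent pair, with $m=(I-V)^{-1}\cW X[x,f,0]$.
\item A linear map from a Hilbert space to Borel functions on $[0,T]$ that is bounded for the supremum norm is compact as a map into $\cM$. In particular, $\cW S$ is compact.
\item For $X=X[x,f,m]$ we have $\wh X(0)=x$, $\wt X(0)=0$ and
\begin{equation}\label{split}
\begin{aligned}
d\wh X&=\big[(a+\chi_2\ol a)\wh X+\chi_1\ol a\,m+\wh f\,\big]dt+\chi_1\big[c\wh X+\ol c\,m\big]dB,\\
d\wt X&=\big[a\wt X+\wt f\,\big]dt+\big[c\wt X+\chi_2(c+\ol c)\wh X\big]dB.
\end{aligned}
\end{equation}
Moreover $\E[\wt X(\tau)|\cH_\tau]=0$ for every $\bH$-stopping time $\tau\le T$.
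\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{est}, $|Vm(t)|^2\le\kappa\int_0^tm^2ds$. Thus $|V^km(t)|^2\le\kappa^kt^{k-1}\|m\|_\cM^2/(k-1)!$ for $k\ge1$.

(ii) The image of a weakly null sequence is uniformly bounded and tends to zero pointwise. Apply dominated convergence.

(iii) Let $Z$ be bounded and $\cH_\tau$-measurable, and put $M_t=\E[Z|\cH_t]$. By (A1) and the Kunita--Watanabe inequality, $M$ is a $\bG$-martingale and $d[M,B]=\zeta\,dt$, where $\zeta=\chi_1\zeta\in\cV$ is $\bH$-progressive. For $u\in\cV$ it follows that
\begin{align*}
\E\Big[Z\int_0^\tau u\,dt\Big]&=\E\int_0^\tau Mu\,dt=\E\Big[Z\int_0^\tau\wh u\,dt\Big],\\
\E\Big[Z\int_0^\tau u\,dB\Big]&=\E\int_0^\tau\zeta u\,dt=\E\Big[Z\int_0^\tau\chi_1\wh u\,dB\Big].
\end{align*}
The integrals on the right are $\cH_\tau$-measurable. Apply these identities to the drift and the diffusion coefficient of $X$.
\end{proof}

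Next, define the element
$$
\cO_j(X,m)=\Big(\sqrt{p_j}\,X,\ \sqrt{\ol p_j}\,(\chi_1m+\chi_2\wh X),\ d_jX(\tau_j)+\ol d_jm(\tau_j)\Big)
$$
of the Hilbert space $\cV\times\cV\times L^2(\cG_T)$. For the consistent pair determined by $(x,f)$ it has the form $xo_j+O_jf$, with a fixed vector $o_j$ and a bounded linear operator $O_j$. Therefore
\begin{equation}\label{norm}
J_j=\|xo_j+O_jf\|^2+\langle q_jv_j,v_j\rangle,\qquad f=b_0v_0+\dots+b_Nv_N .
\end{equation}

\subsection{Riccati equations for the followers and the leader}

Let $\bQ$ be the probability whose density is the stochastic exponential of $2\int\chi_1c\,dB$ at time $T$, and write $\E^\bQ_t=\E^\bQ[\,\cdot\,|\cH_t]$. A matrix-valued random measure $\Gamma$ on $(0,T]$ is \emph{admissible} if $\Gamma((0,t])$ is $\bH$-adapted and the total variation of $\Gamma$ is bounded by a constant. For such a $\Gamma$, a scalar process $\alpha$ and a matrix process $L$, both bounded and $\bH$-progressive, consider the equation $\Ric(\alpha,L,\Gamma)$:
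\begin{equation}\label{ric}
K(t)=\E^\bQ_t\Big[\int_t^T(\alpha K-KLK)\,ds+\Gamma((t,T])\Big].
\end{equation}
Solutions are required to be bounded, c\`adl\`ag and $\bH$-adapted. For a scalar $k$, a vector $y\in\R^N$ and a symmetric $N\times N$ matrix $\Sigma$, we abbreviate
$$
[k,y,\Sigma]=\begin{pmatrix}k&y^\top\\ y&-\Sigma\end{pmatrix},\qquad l=(l_1,\dots,l_N)^\top .
$$
Symmetric matrices are ordered as quadratic forms, and vectors componentwise.

\begin{lemma}\label{riccati}
Let $\gamma\ge0$ be an admissible $\R^N$-valued measure.
\begin{enumerate}[(i)]
\item $\Ric(\alpha,l^\top,\gamma)$ has a unique solution $F$, and $F\ge0$.
\item Let $\Gamma$ be admissible and symmetric, with $[0,\gamma,\sigma]\le\Gamma\le[\gamma_0,\gamma,0]$ for some admissible $\sigma$ and $\gamma_0$. Then $\Ric(\alpha,[l_0,l,0],\Gamma)$ has a unique solution $K$. It is symmetric, and
$$[0,F,\Sigma]\le K\le[k,F,0]$$
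for some bounded $\bH$-progressive $\Sigma$ and $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Gronwall's inequality in the supremum norm gives uniqueness on every interval $[s,T]$, and hence symmetry in (ii). By the contraction principle, a solution on $[s,T]$ extends to the left by a step that depends only on its bound and on the data. It therefore suffices to bound solutions on $[s,T]$ independently of $s$.

We use a fact about linear equations. For bounded $\bH$-progressive $A$ and admissible $\Gamma'$, the equation
\begin{equation}\label{lyap}
D(t)=\E^\bQ_t\Big[\int_t^T(A^\top D+DA)\,dr+\Gamma'((t,T])\Big]
\end{equation}
has a unique bounded solution, by Picard iteration. Let $\partial_r\Phi(r,t)=A(r)\Phi(r,t)$ and $\Phi(t,t)=I$. The product rule gives
$$
D(t)=\E_t^\bQ\int_{(t,T]}\Phi(r,t)^\top\Gamma'(dr)\Phi(r,t).
$$
In particular, $\Gamma'\ge0$ implies $D\ge0$.

(i) Each component of a solution satisfies a scalar equation of the form \eqref{lyap}, so
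$$
F_i(t)=\E_t^\bQ\int_{(t,T]}\exp\Big(\int_t^r(\alpha-l\cdot F)\,du\Big)\gamma_i(dr)\ge0 .
$$
Then $l\cdot F\ge0$, and the exponential is at most $e^{T\|\alpha\|_\infty}$. This is the required bound.

(ii) Suppose that symmetric $K_1,K_2$ solve $\Ric(\alpha,L_1,\Gamma_1)$ and $\Ric(\alpha,L_2,\Gamma_2)$ on $[s,T]$, with symmetric data satisfying $L_1\ge L_2$ and $\Gamma_1\le\Gamma_2$. Then $K_2-K_1$ solves \eqref{lyap} with
$$
A=\tfrac12\big(\alpha I-L_1(K_1+K_2)\big),\qquad \Gamma'=\Gamma_2-\Gamma_1+K_2(L_1-L_2)K_2\,dt\ge0 .
$$
Hence $K_1\le K_2$. This comparison does not require $L_1$ or $L_2$ to have a sign.

With $F$ from (i), define $k$ and $\Sigma$ on $[0,T]$ by the following equations of type \eqref{lyap}:
\begin{align*}
k(t)&=\E_t^\bQ\Big[\int_t^T(\alpha-2l\cdot F)k\,dr+\gamma_0((t,T])\Big],\\
\Sigma(t)&=\E_t^\bQ\Big[\int_t^T\big(\alpha\Sigma-Fl^\top\Sigma-\Sigma lF^\top+l_0FF^\top\big)dr+\sigma((t,T])\Big].
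\end{align*}
Put $K^+=[k,F,0]$ and $K^-=[0,F,\Sigma]$. Block multiplication gives
\begin{align*}
K^+[0,l,0]K^+&=\big[\,2(l\cdot F)k,\ (l\cdot F)F,\ 0\,\big],\\
K^-[l_0,l,0]K^-&=\big[\,0,\ (l\cdot F)F,\ Fl^\top\Sigma+\Sigma lF^\top-l_0FF^\top\big].
\end{align*}
Thus $K^+$ solves $\Ric(\alpha,[0,l,0],[\gamma_0,\gamma,0])$ and $K^-$ solves $\Ric(\alpha,[l_0,l,0],[0,\gamma,\sigma])$. Since $l_0\ge0$, comparison yields $K^-\le K\le K^+$ for any solution $K$ on $[s,T]$. This bound is independent of $s$.
\end{proof}

We apply the lemma to two families of constant matrices. The vectors $e_j$ are coordinate vectors.
\begin{itemize}
\item \emph{Follower data}, of size $N\times1$: $E_0=0$ and $E_i=e_i$.
\item \emph{Leader data}, of size $(N+1)\times(N+1)$: $E_0=e_0e_0^\top$ and $E_i=e_0e_i^\top+e_ie_0^\top$.
\end{itemize}
In either case put
$$
L=\sum_jl_jE_j^\top,\qquad \ol Q=\sum_j\ol p_jE_j,\qquad \Gamma(dt)=\sum_jE_j\big(p_j\,dt+d_j^2\,\delta_{\tau_j}(dt)\big),
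$$
and define $P$ and $\Pi$ by
\begin{equation}\label{pair}
\begin{aligned}
P&\ \text{ solves }\ \Ric\big(2a+c^2,\ L,\ \Gamma\big),\\
\Pi&\ \text{ solves }\ \Ric\big(2a+2\chi_2\ol a+\chi_1c^2,\ L,\ \Gamma+\chi_2[\ol Q+(c+\ol c)^2P]\,dt\big).
\end{aligned}
\end{equation}
Both equations are uniquely solvable on $[0,T]$. For the follower data this is Lemma \ref{riccati}(i), applied twice. For the leader data, Lemma \ref{riccati}(ii) with $\sigma=0$ gives $P$, and the bounds $[0,F,\Sigma]\le P\le[k,F,0]$ show that the measure in the second equation again satisfies the hypothesis of (ii).

We also need the dynamics of a solution $K$ of \eqref{ric} under $\bP$. The process $M=K+\int_0^\cdot(\alpha K-KLK)ds+\Gamma((0,\cdot])$ is a bounded $(\bH,\bQ)$-martingale. Its quadratic variation has moments of all orders under $\bQ$, and hence under $\bP$ by H\"older's inequality. So $d[K,B^\rho]=\Lambda_K\,dt$, with $\Lambda_K=\chi_1\Lambda_K$ being $\bH$-progressive and $\E\int_0^T|\Lambda_K|^2dt<\infty$. Girsanov's theorem and (A1) give
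\begin{equation}\label{dyn}
dK=-(\alpha K+2c\Lambda_K-KLK)\,dt-\Gamma(dt)+dM_K,\qquad d[K,B]=\Lambda_K\,dt,\qquad K(T)=0,
\end{equation}
where $M_K$ is a square integrable $(\bG,\bP)$-martingale.

For either set of data, define the operator $\cK u=P\wt u+\Pi\wh u$. Its adjoint is $\cK^*u=P^\top\wt u+\Pi^\top\wh u$. Define also the random measures
\begin{align*}
\Xi(dt)&=\chi_1\big[(\ol a+c\ol c)\Pi+\ol c\,\Lambda_\Pi\big]dt+\sum_jd_j\ol d_jE_j\,\delta_{\tau_j}(dt),\\
\Theta(dt)&=\chi_1\big[\ol c^2\Pi+\ol Q\big]dt+\sum_j\ol d_j^{\,2}E_j\,\delta_{\tau_j}(dt).
\end{align*}

\begin{lemma}\label{identity}
Take either set of data. Let $X=X[x,f,m]$ and $\xi=X[0,g,\mu]$ be vector-valued, of sizes for which $\xi\cdot E_jX$ is defined. Consistency is not required. Then the form
$$
\cB(\xi,\mu;X,m):=\sum_j\big\langle\cO_j(\xi,\mu),E_j\cO_j(X,m)\big\rangle
$$
satisfies
\begin{equation}\label{id}
\cB=\langle g,\cK X\rangle+\langle\cK^*\xi,f+L\cK X\rangle+\E\int_{(0,T]}\big[\xi\cdot\Xi(dt)m+\mu\cdot\Xi(dt)X+\mu\cdot\Theta(dt)m\big].
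\end{equation}
Moreover, $I+L\cK S$ and $I+LS^*\cK$ are boundedly invertible.
\end{lemma}

\begin{proof}
Write $\simeq$ for equality up to the differential of a local martingale, and put $G=(\ol a+c\ol c)\Pi+\ol c\Lambda_\Pi$. It\^o's formula, \eqref{split} and \eqref{dyn} give
\begin{align*}
d(\wh\xi\cdot\Pi\wh X)\simeq{}&\big[\wh g\cdot\Pi\wh X+\wh\xi\cdot\Pi(\wh f+L\Pi\wh X)-\chi_2\,\wh\xi\cdot(\ol Q+(c+\ol c)^2P)\wh X\big]dt\\
&+\chi_1\big[\wh\xi\cdot Gm+\mu\cdot G\wh X+\ol c^2\mu\cdot\Pi m\big]dt-\wh\xi\cdot\Gamma(dt)\wh X,\\
d(\wt\xi\cdot P\wt X)\simeq{}&\big[\wt g\cdot P\wt X+\wt\xi\cdot P(\wt f+LP\wt X)+\chi_2(c+\ol c)^2\,\wh\xi\cdot P\wh X\big]dt\\
&+\chi_2c(c+\ol c)\big[\wt\xi\cdot P\wh X+\wh\xi\cdot P\wt X\big]dt-\wt\xi\cdot\Gamma(dt)\wt X.
\end{align*}
The two products have integrable suprema, and all displayed terms have integrable variation. For the terms containing $\Lambda_\Pi$ this follows from bounds such as
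$$
\int_0^T|\mu||\Lambda_\Pi||\wh X|dt\le\|\mu\|_\cM\Big(\int_0^T|\Lambda_\Pi|^2dt\Big)^{1/2}\sup_t|\wh X|.
$$
The local martingales are therefore martingales. Both products vanish at $0$ and at $T$. Add the two formulas and take expectations. By Lemma \ref{basic}(iii), every term with exactly one tilde has mean zero, also at the times $\tau_j$. We obtain
\begin{multline*}
\E\int\big[\xi\cdot\Gamma(dt)X+\chi_2\wh\xi\cdot\ol Q\wh X\,dt\big]=\langle g,\cK X\rangle+\langle\cK^*\xi,f+L\cK X\rangle\\
+\E\int\chi_1\big[\xi\cdot Gm+\mu\cdot GX+\ol c^2\mu\cdot\Pi m\big]dt .
\end{multline*}
Adding the remaining terms of $\cB$, which contain $m$ or $\mu$ explicitly, gives \eqref{id}.

By \eqref{est}, each of the operators $A=L\cK S$ and $A=\cK^*SL^\top$ satisfies $\E|Au(t)|^2\le\kappa\int_0^t\E|u|^2ds$. Thus $\|A^k\|^2\le(\kappa T)^k/k!$, and $I+A$ is invertible. Finally, $I+LS^*\cK$ is the adjoint of $I+\cK^*SL^\top$.
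\end{proof}

\subsection{Nash equilibria for the followers}

By \eqref{norm}, $J_i$ is a strictly convex quadratic function of $v_i$. Hence $(v_1,\dots,v_N)\in\mathrm{NE}(v_0)$ if and only if
\begin{equation}\label{foc}
v_i=-q_i^{-1}b_iY_i,\qquad Y_i=O_i^*(xo_i+O_if),
\end{equation}
with $f=\sum_jb_jv_j$. Put
$$
\cN=I+\sum_il_iO_i^*O_i,\qquad h=\sum_il_iO_i^*o_i .
$$
Substitution shows that \eqref{foc} is an affine bijection between $\mathrm{NE}(v_0)$ and the set of solutions $f\in\cV$ of
\begin{equation}\label{nash}
\cN f+xh=b_0v_0 .
\end{equation}
In contrast with deterministic games, $\cN-I$ need not be compact, because integration in time does not smooth in $\omega$. We compare $\cN$ instead with the operator of the game in which $w=0$.

\begin{thm}\label{followers}
Under Assumption \ref{ass} the following hold.
\begin{enumerate}[(i)]
\item $\cN$ is a Fredholm operator of index zero. Each set $\mathrm{NE}(v_0)$ is empty or is an affine space of dimension $\dim\ker\cN<\infty$. The game is regular if and only if $\ker\cN=\{0\}$.
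\item The real numbers $\theta$ for which the game with weight $\theta w$ is not regular form a set with no finite accumulation point, and $0$ is not among them.
\item Under {\rm(H2)} the game is regular.
\end{enumerate}
\end{thm}

\begin{proof}
Let $O_i(\theta)$ and $\cN(\theta)$ correspond to the weight $\theta w$. Apply \eqref{id} to the follower data with $x=0$ and $m=\mu=0$, so that $X=Sf$ and $\xi=Sg$. Since $g\in\cV^N$ is arbitrary,
$$
\big(O_i(0)^*O_i(0)f\big)_{i=1}^N=\cK Sf+S^*\cK(f+L\cK Sf).
$$
Multiplying by $L=l^\top$ and adding $f$ gives the factorization
\begin{equation}\label{factor}
\cN(0)=(I+LS^*\cK)(I+L\cK S).
\end{equation}
So $\cN(0)$ is invertible by Lemma \ref{identity}.

For general $\theta$,
$$
O_i(\theta)f=O_i(0)f+\cO_i\big(X[0,0,m_\theta],m_\theta\big),\qquad m_\theta=\sum_{k\ge0}\theta^{k+1}V^k\cW Sf .
$$
By Lemma \ref{basic}, $\cN(0)^{-1}\cN(\theta)-I$ is therefore a power series in $\theta$ with compact coefficients, no constant term, and infinite radius of convergence. Taking $\theta=1$ and using \eqref{nash} proves (i).

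The analytic Fredholm theorem \cite[Theorem VI.14]{RS} states that if $A(\theta)$ is an entire family of compact operators and $I+A(\theta)$ is invertible at one point, then it is invertible outside a set with no finite accumulation point. Applied on the complexification of $\cV$, it proves (ii).

Assume (H2), and let $f$ vanish on $[0,\tau_i]$. So does $\wh f$, because $\tau_i$ is an $\bH$-stopping time. By \eqref{split}, both $\wh{Sf}$ and $Sf$ vanish on $[0,\tau_i]$. Since $w$ vanishes after $\tau_i$, the pair $(Sf,0)$ is consistent, and $O_if=0$. It follows that every process in the range of $O_i^*$ vanishes after $\tau_i$. Hence
$$
\cN=I+\ell A,\qquad A=\sum_i\lambda_iO_i^*O_i\ge0 .
$$
If $\cN f=0$, then $\langle Af,f\rangle+\langle Af,\ell Af\rangle=0$. Both terms are nonnegative, so $Af=0$ and $f=-\ell Af=0$. Now (iii) follows from (i).
\end{proof}

\begin{remark}
We do not solve the stage after the leader's exit first, as is done in \cite{GHW}. In the model of Remark \ref{models}(a), a control used after $\tau_0$ changes $\E[X(t)]$, which enters the cost on the event $\{t<\tau_0\}$. For instance, if $a=\ol a=c=\ol c=0$ and $\ol d_i=0$, then \eqref{foc} reads
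$$
Y_i(t)=\E\Big[\int_t^T\big(p_iX+\chi_2\ol p_i\wh X+\E[\chi_1\ol p_i]\,m\big)ds+d_i^2X(T)\,\Big|\,\cG_t\Big].
$$
The deterministic term $\E[\chi_1\ol p_i]\,m$ persists after $\tau_0$. It is absent from the second-stage adjoint equation in \cite[Theorem 3.1]{GHW}, so our formulas differ from those stated there.
\end{remark}

\subsection{Existence of the Stackelberg solution}

By \eqref{norm} and \eqref{nash}, Problem \ref{prob} is the following problem on $\cV\times\cV_0$:
\begin{equation}\label{leader}
\text{minimize }\ \|xo_0+O_0f\|^2+\langle q_0v_0,v_0\rangle\quad\text{subject to}\quad \cC(f,v_0):=\cN f-b_0v_0=-xh .
\end{equation}
The range of $\cC$ contains $\ran\cN$, which is closed and has finite codimension. Hence \emph{the range of $\cC$ is closed}. To show that the constraint can be met, it is then enough to meet it approximately.

\begin{lemma}\label{feasible}
Under {\rm(H1)}, for every $x$ there is $v_0\in\cV_0$ with $\mathrm{NE}(v_0)\ne\emptyset$.
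\end{lemma}

\begin{proof}
Let $\beta(t)=\int_0^tb_0^2ds$, $u_n=nb_0\I_{n\beta<1}\in\cV_0$ and $f_n=b_0u_n$. Then
$$
r_n(t):=1-\int_0^tf_n\,ds=(1-n\beta(t))^+
$$
takes values in $[0,1]$. By (H1), almost surely $r_n(t)\to0$ for all $t>0$.

Let $(X_n,m_n)$ be the consistent pair with initial value $1$ and input $-f_n$. We have $X_n=r_n+D_n$, where
$$
D_n(t)=\int_0^t(aX_n+\ol a\ol X_n)\,ds+\int_0^t(cX_n+\ol c\ol X_n)\,dB .
$$
Since $\E|\ol X_n(t)|^2\le\kappa\E|X_n(t)|^2$, the inequalities of Doob and Gronwall give
$$
\E\sup_t|D_n(t)|^2\le\kappa\,\E\int_0^Tr_n^2\,dt\longrightarrow0 .
$$
Thus $X_n\to0$ in $\cV$. As $\tau_i>0$, also $X_n(\tau_i)\to0$ in $L^2$. The functions $m_n$ are uniformly bounded and tend to zero on $(0,T]$, so $m_n\to0$ in $\cM$. Therefore $o_i-O_if_n=\cO_i(X_n,m_n)\to0$, and
$$
\cC(f_n,u_n)=\cN f_n-f_n=\sum_il_iO_i^*O_if_n\longrightarrow h .
$$
The range of $\cC$ is a closed subspace, so it contains $-xh$.
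\end{proof}

\begin{thm}\label{exist}
Under Assumption \ref{ass}, a Stackelberg solution exists if and only if $\mathrm{NE}(v_0)\neq\emptyset$ for some $v_0\in\cV_0$. This is the case if {\rm(H1)} holds or if the game is regular. All Stackelberg solutions have the same leader's strategy. If the game is regular, the solution is unique.
\end{thm}

\begin{proof}
Necessity is clear. Suppose that the feasible set of \eqref{leader} is nonempty, so that it is a translate of $\ker\cC$. Put $A(f,v_0)=(O_0f,\sqrt{q_0}\,v_0)$, and decompose
$$
\ker\cC=(\ker\cN\times\{0\})\oplus\mathcal Z,\qquad \mathcal Z=\{(f,v_0)\in\ker\cC: f\perp\ker\cN\}.
$$
Since $\ran\cN$ is closed, on $\mathcal Z$ we have $\|f\|\le\kappa\|\cN f\|=\kappa\|b_0v_0\|$. So $A$ is bounded below on $\mathcal Z$, and $A\mathcal Z$ is closed. The first summand is finite-dimensional, so $A(\ker\cC)$ is closed too.

The cost in \eqref{leader} is the squared distance from $A(f,v_0)$ to $(-xo_0,0)$, and the image of the feasible set under $A$ is a closed affine space. The minimum is therefore attained, and all minimizers have the same image. In particular they have the same $v_0$. The remaining assertions follow from Lemma \ref{feasible} and the definition of regularity.
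\end{proof}

\subsection{Feedback representation of the Stackelberg solution}

From now on $E_j,L,P,\Pi,\cK,\Xi,\Theta$ and $\cB$ refer to the leader data. All these matrices are symmetric, and $\cK^*=\cK$.

\begin{lemma}\label{optimality}
The Stackelberg solutions are exactly the controls $v_j=-q_j^{-1}b_jY_j$ for which $\cY=(Y_0,\dots,Y_N)^\top\in\cV^{N+1}$ satisfies
\begin{equation}\label{os}
\langle\cY,g\rangle=\cB(\xi,\mu;\cX,m)\qquad\text{for all }g\in\cV^{N+1}.
\end{equation}
Here $(\cX,m)$ and $(\xi,\mu)$ are the consistent pairs determined by $(xe_0,-L\cY)$ and $(0,g)$. The component $\cX_0$ is the state of the game. If the game is regular, $\cY$ is unique.
\end{lemma}

\begin{proof}
By convexity, a feasible point of \eqref{leader} is optimal if and only if the gradient of the cost is orthogonal to $\ker\cC$. As $\ran\cC$ is closed, $(\ker\cC)^\perp=\ran\cC^*$. Optimality thus means that there is $Y_0\in\cV$ with
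\begin{equation}\label{mult}
q_0v_0=-b_0Y_0,\qquad \cN^*Y_0=O_0^*(xo_0+O_0f).
\end{equation}
Put $v_j=-q_j^{-1}b_jY_j$, so that $f=-\sum_jl_jY_j$. Conditions \eqref{foc} and \eqref{mult} become
$$
Y_i=O_i^*(xo_i+O_if),\qquad Y_0=O_0^*(xo_0+O_0f)+\sum_iO_i^*O_i(-l_iY_0).
$$
Since $-L\cY=(f,-l_1Y_0,\dots,-l_NY_0)^\top$, these are the components of \eqref{os}. In a regular game $f$ is unique and $\cN^*$ is invertible, so $\cY$ is unique.
\end{proof}

We now decouple \eqref{os}. Given deterministic functions $m,\eta\in\cM^{N+1}$, consider the linear backward equation
\begin{equation}\label{phi}
\begin{cases}
d\varphi=-\big[(a+\chi_2\ol a)\varphi-\Pi L\varphi+c\zeta\big]dt-\Xi(dt)m-w\eta\,\nu(dt)+\zeta\,dB^\rho+dM,\\
\varphi(T)=0.
\end{cases}
\end{equation}
It is posed in $\bH$, with $\zeta=\chi_1\zeta$ and $M$ a square integrable martingale orthogonal to $B^\rho$. The total variation of the forcing $\Xi(dt)m+w\eta\,\nu(dt)$ has $L^2$ norm at most $\kappa(\|m\|+\|\eta\|)$. Adding its primitive to $\varphi$ gives a backward equation with a Lipschitz driver and square integrable data. Such an equation has a unique square integrable solution, continuous in the data, in a general filtration \cite{EH}. Thus
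$$
\E\sup_t|\varphi|^2+\E\int_0^T|\zeta|^2dt\le\kappa(\|m\|^2+\|\eta\|^2).
$$
Next let $\cX$ solve the closed-loop equation
\begin{equation}\label{closed}
\begin{cases}
d\cX=\big[a\cX+\ol a(\chi_1m+\chi_2\wh\cX)-L(\cK\cX+\varphi)\big]dt+\big[c\cX+\ol c(\chi_1m+\chi_2\wh\cX)\big]dB,\\
\cX(0)=xe_0 .
\end{cases}
\end{equation}
It has a unique solution because $I+L\cK S$ is invertible. Finally, consider the following equations for $(m,\eta)$:
\begin{equation}\label{cons}
m(t)=\E[w(t)\cX(t)],\qquad \eta(t)\,\nu(dt)=\E\big[\Xi(dt)\cX+\Theta(dt)m+\chi_1(\ol a\varphi+\ol c\zeta)\,dt\big].
\end{equation}
The second equation is understood by testing against $\mu\in\cM^{N+1}$. Its right side is a bounded functional of $\mu$, and so it defines an element of $\cM^{N+1}$.

\begin{thm}\label{feedback}
Under Assumption \ref{ass}, the Stackelberg solutions are exactly the controls
\begin{equation}\label{fb}
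v_j^*=-q_j^{-1}b_j\,e_j^\top\big[P(\cX-\wh\cX)+\Pi\wh\cX+\varphi\big],\qquad j=0,\dots,N,
\end{equation}
where $(m,\eta)$ solves \eqref{cons}, and $\varphi,\cX$ are given by \eqref{phi} and \eqref{closed}. System \eqref{cons} is a linear equation in $\cM^{2N+2}$ whose operator is Fredholm of index zero. If the game is regular, it has exactly one solution.
\end{thm}

\begin{proof}
\emph{Step 1: a multiplier for the mean.} Let $\cY\in\cV^{N+1}$, and let $(\cX,m)$ be the consistent pair determined by $(xe_0,-L\cY)$. For arbitrary $(g,\mu)$ write $\xi=X[0,g,\mu]$. The bounded map $(g,\mu)\mapsto\cW\xi-\mu$ is onto $\cM^{N+1}$ by Lemma \ref{basic}(i), and its kernel corresponds to the consistent pairs. Hence \eqref{os} holds if and only if there is $\eta\in\cM^{N+1}$, necessarily unique, such that
$$
\langle\cY,g\rangle-\cB(\xi,\mu;\cX,m)=\langle\eta,\cW\xi-\mu\rangle\qquad\text{for all }(g,\mu).
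$$
Put $\psi=\cY-\cK\cX$. By \eqref{id}, this condition says that for all $(g,\mu)$,
\begin{equation}\label{star}
\langle\psi,g+L\cK\xi\rangle=\E\int\xi\cdot\Xi(dt)m+\langle\eta,\cW\xi\rangle+\E\int\mu\cdot\big[\Xi(dt)\cX+\Theta(dt)m\big]-\langle\eta,\mu\rangle .
\end{equation}

\emph{Step 2: decoupling.} For any $(m,\eta)$, let $\varphi$ solve \eqref{phi}, and apply It\^o's formula to $\varphi\cdot\wh\xi$. The integrability argument of Lemma \ref{identity} applies. Since $\varphi$, $\Xi$ and $w$ are $\bH$-adapted, we find for all $(g,\mu)$ that
\begin{equation}\label{dual}
\langle\varphi,g+L\cK\xi\rangle=\E\int\xi\cdot\Xi(dt)m+\langle\eta,\cW\xi\rangle-\E\int\chi_1\,\mu\cdot(\ol a\varphi+\ol c\zeta)\,dt .
\end{equation}

Suppose that \eqref{star} holds. For $\mu=0$ the right sides of \eqref{star} and \eqref{dual} agree, and $g+L\cK\xi=(I+L\cK S)g$ ranges over all of $\cV^{N+1}$. So $\psi=\varphi$, and $\cX$ solves \eqref{closed}. Comparing the two identities for general $\mu$ gives the second equation in \eqref{cons}. The first is the consistency of $(\cX,m)$.

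Conversely, let $(m,\eta)$ solve \eqref{cons}, and put $\cY=\cK\cX+\varphi$. Then $(\cX,m)$ is the consistent pair determined by $(xe_0,-L\cY)$, and \eqref{dual} and \eqref{cons} give \eqref{star}. Lemma \ref{optimality} now proves the first assertion. Since $\cY$ determines $(m,\eta)$, that lemma and Theorem \ref{exist} also prove the last one.

\emph{Step 3: the Fredholm property.} The initial value contributes only an inhomogeneous term, so take $x=0$. Write the right sides of \eqref{cons} as
$$
\cT_1z=\cT_{11}m+\cT_{12}\eta,\qquad \cT_2z=\cT_{21}m+\cT_{22}\eta,\qquad z=(m,\eta).
$$
By Lemma \ref{basic}(ii), $\cT_{11}$ and $\cT_{12}$ are compact. Let $(\varphi',\cX')$ correspond to $z'=(m',\eta')$. Taking $(\xi,\mu)=(\cX',m')$ and $g=-L(\cK\cX'+\varphi')$ in \eqref{dual} gives
$$
\langle m',\cT_2z\rangle-\langle\eta,\cT_1z'\rangle=\langle\varphi,L\varphi'\rangle+\E\int\big[\cX'\cdot\Xi(dt)m+m'\cdot\Xi(dt)\cX+m'\cdot\Theta(dt)m\big].
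$$
The right side is symmetric in $z$ and $z'$. Choosing $z=(0,\eta)$ and $z'=(m',0)$ shows that $\cT_{22}=\cT_{11}^*$, which is compact. The operator of \eqref{cons} is therefore a compact perturbation of the invertible map $(m,\eta)\mapsto(m,\eta-\cT_{21}m)$.
\end{proof}

\begin{remark}
The gains $P$ and $\Pi$ do not depend on $x$ or on $w$. In a regular game the offset $\varphi$ is linear in $x$, so \eqref{cons} has to be solved only once. Formula \eqref{fb} represents the open-loop solution, and we make no claim of time consistency.
\end{remark}

Theorems \ref{followers}, \ref{exist} and \ref{feedback} together give our main result.

\begin{thm}\label{main}
Let Assumption \ref{ass} hold, with $T$, $N$ and $x$ arbitrary.
\begin{enumerate}[(i)]
\item Under {\rm(H1)}, Problem \ref{prob} has a Stackelberg solution, and the leader's strategy is unique.
\item With or without {\rm(H1)}, a regular game has exactly one Stackelberg solution. The game is regular under {\rm(H2)}. For any data, the game with weight $\theta w$ is regular for all real $\theta$ outside a set with no finite accumulation point.
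\item The Riccati equations \eqref{pair} have unique bounded solutions on $[0,T]$, and every Stackelberg solution has the feedback representation \eqref{fb}.
\end{enumerate}
\end{thm}

\begin{cor}
Under the assumptions of \cite{GHW}, the game of Remark \ref{models}(a) has exactly one Stackelberg solution, and it is given by \eqref{fb}. The existence of an intensity is not needed. If {\rm(C)} is replaced by {\rm(H1)}, a solution of Problem \ref{prob} of the form \eqref{fb} exists for any number of followers, also when they exit as in Remark \ref{models}(b).
\end{cor}

We finish with two examples. In both, $N=2$, $T=6$, $x\ne0$, $q_j=1$, and $\ol a$, $c$, $\ol c$, $p_j$, $\ol p_0$, $d_j$, $\ol d_j$ vanish. The leader's coefficient $b_0$ vanishes on $(1,5]$. For complementary events $A_1,A_2\in\cG_1$ of probability $1/2$, and $A'\in\{A_1,A_2\}$, we take
\begin{equation}\label{gadget}
b_i=\I_{A_i}\I_{(1,2]},\qquad \ol p_1=4\,\I_{A_1}\I_{(2,3]},\qquad a=(\log4)\,\I_{A_1}\I_{(3,4]},\qquad \ol p_2=4\,\I_{A'}\I_{(4,5]}.
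\end{equation}

\begin{example}[Condition (H1) cannot be dropped from Theorem \ref{main}(i)]\label{ex1}
Use the filtrations and the weight of Remark \ref{models}(a). Let $\tau_0$ be independent of $B$, with density $1/2$ on $(0,1)$ and mass $1/2$ at $T$. Take $A'=A_1=\{\tau_0=T\}$. Assumption \ref{ass} holds. Put
$$
y_i=\E[X(1)\,|\,A_i],\qquad u_i=\E\Big[\int_1^2v_i\,dt\,\Big|\,A_i\Big].
$$
Then $2m=y_1+y_2+u_1+u_2$ on $[2,3]$, and $2m=4y_1+y_2+4u_1+u_2$ on $[4,5]$. By Jensen's inequality a best response has the form $v_i=u_ib_i$. For such controls,
$$
2J_1=u_1^2+(y_1+y_2+u_1+u_2)^2,\qquad 2J_2=u_2^2+(4y_1+y_2+4u_1+u_2)^2 .
$$
The equilibrium conditions are
$$
2u_1+u_2=-(y_1+y_2),\qquad 4u_1+2u_2=-(4y_1+y_2).
$$
They are solvable if and only if $y_2=2y_1$, and then the solutions form a line.

If $b_0=0$ on $[0,1]$, then $y_1=y_2=x\ne0$ for every $v_0$, and there is no Stackelberg solution. If $b_0=1$ on $[0,\tau_0\wedge1]$, we still have $\mathrm{NE}(0)=\emptyset$, so the game is not regular. A Stackelberg solution exists all the same, by Theorem \ref{main}(i).
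\end{example}

\begin{example}[A conditional mean that ignores the followers' exits]\label{ex2}
Let $\bG$ be generated by three independent objects: $B$, a time $\tau_0$ uniform on $(0,1)$, and a fair coin $\{A_1,A_2\}$ revealed at time $1$. Put $\tau_i=T$ on $A_i$ and $\tau_i=1$ otherwise. Take $A'=A_2$, $\rho=\tau_0$ and $b_0=w=\I_{t\le\tau_0}$. Both (H1) and (H2) hold.

Keep $\cH_t=\cG_{t\wedge\tau_0}$, so that $\ol X(t)=\E[X(t)|\cG_{\tau_0}]$ after $\tau_0$. Assumption \ref{ass} fails only because $\bH$ does not record the coin, which determines the followers' exits and the coefficients \eqref{gadget}. The computation in Example \ref{ex1} applies conditionally on $\cG_{\tau_0}$, with $y_1=y_2=X(\tau_0)$. A Nash equilibrium can thus exist only if $X(\tau_0)=x+\int_0^{\tau_0}v_0\,dt=0$ a.s. The Cauchy--Schwarz inequality then gives
$$
\E\int_0^{\tau_0}v_0^2\,dt\ge x^2\,\E[1/\tau_0]=\infty .
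$$
So $\mathrm{NE}(v_0)$ is empty for every admissible $v_0$. If the coin is added to $\bH$ at time $1$, as in Remark \ref{models}(b), the resulting game has a unique Stackelberg solution by Theorem \ref{main}(ii).
\end{example}

\section{Conclusions}

Under Assumption \ref{ass}, a leader whose control is effective near time zero always has a unique optimal strategy in the optimistic sense, however different the followers are and whenever they leave. For all but a discrete set of mean-field strengths, the followers' response is unique as well. Every Stackelberg solution has the feedback form \eqref{fb}. Example \ref{ex2} shows that exiting followers cannot in general be added to the model of \cite{GHW} while its conditional mean is left unchanged.

Our argument uses the scalar state in Lemma \ref{riccati}(i), where positivity replaces the assumption of equal efficiency. Vector states and controlled diffusions, which are allowed for a single follower in \cite{YXW}, are not covered. For games that are not regular, we have also not treated a leader who guards against the worst equilibrium, a formulation studied in \cite{LZZ}.

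\end{document}
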